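# Minimax dual control from magnitude measurements: the optimal gain of the integrator within 0.2%

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kjellqvist showed that the discrete-time integrator can be controlled from noise-free measurements of the magnitude of its state, with ℓ₂-gain below 4 from the disturbance to the state and input. We prove that the optimal gain over all deterministic causal controllers lies between 3.225 and 3.230. The upper bound comes from an explicit controller that adapts both the sign and the size of its feedback coefficient. Adapting the size is necessary: no controller that adapts only the sign achieves 3.3.

The original learning controller does not achieve 3.42. It is therefore outperformed by the controller that alternates its sign blindly, whose gain we show to be exactly 2 + √2. For every pole a ≥ 1, with unit weights, blind alternation is within an additive 1 of optimal. The same bounds hold when the state is measured and the sign of the input is unknown.

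## 1 Introduction

This article asks how well the system

$$x_{t+1}=x_t+u_t+w_t,\qquad y_t=|x_t| \tag{1}$$

can be controlled. All signals are real scalars, and a *policy* is any deterministic rule $u_t=\mu_t(y_{0:t},u_{0:t-1})$. A policy *achieves* $\gamma>0$ if there is a function $b$ such that

$$\sum_{t=0}^N (x_t^2+u_t^2)\le\gamma^2\sum_{t=0}^N w_t^2+b(x_0) \tag{2}$$

for all $N$, $x_0$ and $w$. Its *gain* is the infimum of the values it achieves, and $\gamma_\star$ is the infimum of the gains of all policies.

Kjellqvist [1] proved that the past can be summarized by $y_t$ and two numbers $r_t^\pm$. They are the largest values of $\sum_{\tau<t}(x_\tau^2+u_\tau^2-\gamma^2w_\tau^2)$ consistent with the data and with $x_t=\pm y_t$. Thus $r_0^\pm=0$ and

$$r_{t+1}^{i}=y_t^2+u_t^2+\max_{j=\pm1}\{r_t^j-\gamma^2(iy_{t+1}-jy_t-u_t)^2\},\qquad i=\pm1. \tag{3}$$

Let $\sigma_t=1$ if $r_t^+\ge r_t^-$, and $\sigma_t=-1$ otherwise. It is shown in [1] that $u_t=-0.7\sigma_ty_t$ has gain below 4. No lower bound is given there, which leaves three questions.

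1. *The limit.* How far below 4 can any policy go?
2. *The architecture.* Is it enough to learn the sign?
3. *The value of learning.* How much is lost by not learning at all?

To answer them we use the policy

$$u_t=-k(d_t)\,\sigma_t\,y_t,\qquad d_t=0.33552\,|r_t^+-r_t^-|/y_t^2, \tag{4}$$

with $u_t=0$ when $y_t=0$. The recursion (3) is run with $\gamma^2=1+1/0.1060136704<3.23^2$. The function $k$ interpolates linearly between

$$k(0)=0.622,\qquad k(2.17152648)=0.7903,\qquad k(6.58736648)=0.66448,$$

and is constant afterwards. The last value is the state-feedback $\mathcal H_\infty$ coefficient for this $\gamma$. So the policy is cautious when it has no evidence about the sign, probes when it has some, and uses certainty equivalence when it has much.

**Theorem 1.** *For the system (1),*

$$3.225\le\gamma_\star<3.230 .$$

*More precisely:*

*(a) No policy achieves 3.225.*

*(b) The policy (4) achieves a value $\gamma<3.23$, with $b(x_0)=6.8x_0^2$.*

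*(c) No policy with $|u_t|=ky_t$ for a constant $k$ achieves 3.3, however it chooses the signs. For $k=0.7$, no such policy achieves 3.42.*

*(d) The policy $u_t=(-1)^ty_t$ has gain exactly $2+\sqrt2=3.414\ldots$*

The policy in (d) appears in a footnote of [1], as an example of stabilization without disturbances. By Theorem 1 it is within 6% of optimal, and strictly better than the learning controller of that paper.

### 1.1 Related work

**Adaptive control.** Alspach [2] studied a stochastic version of (1). The terms caution and probing come from stochastic dual control [3]. Cycling through deadbeat controllers is a classical method of simultaneous stabilization [4].

**Minimax control.** Rantzer [5] derived piecewise quadratic Bellman inequalities for finite sets of linear models. They were adapted to magnitude measurements in [1], and to output feedback and periodic policies in [6]. These inequalities give upper bounds on the gain. The best earlier bound for (1) that we know of is the value 4 from [1].

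**Lower bounds.** Megretski and Rantzer [7] bounded the optimal gain of a scalar plant with an uncertain pole. For scalar plants with unknown signs and no input penalty, Vinnicombe [8] achieved $a+\sqrt{1+a^2}$ and conjectured that this is optimal. Rantzer [9] proved a multivariable version of the conjecture, allowing randomized inputs. The constant in the case $\lambda=0$ of Theorem 3 below is thus theirs, and our proof of that theorem shares with [9] the idea of adding the costs of two hypotheses. With an input penalty, [10] gives a sufficient condition for randomized policies.

### 1.2 Contributions

The main contribution is the pair of bounds in Theorem 1(a) and (b), which differ by less than 0.2%. Both depend on weighting the two sign hypotheses unequally, with the larger weight on the *less* plausible one. The resulting conditions are not convex in $(r^+,r^-)$, unlike the value function bound in [1].

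Section 2 develops the tools and gives closed-form bounds for every pole $a\ge1$ and every input weight. Section 3 proves Theorem 1 and transfers the results to plants with unknown input sign. The numerical steps are explicit inequalities for polynomials of degree at most four.

### 1.3 Notation

We write $y_{0:t}=(y_0,\dots,y_t)$. For a pair of numbers $A,B$, we put $L=\min\{A,B\}$ and $U=\max\{A,B\}$. A prime marks a quantity at the next time step.

## 2 Minimax dual control of first-order systems

This section restates the gain condition as the requirement that two quantities stay nonnegative. It then derives closed-form bounds from that requirement.

### 2.1 Problem formulation

Let $a\ge1$ and $\lambda\ge0$, and consider

$$x_{t+1}=ax_t+u_t+w_t,\qquad y_t=|x_t|, \tag{5}$$

with $x_t^2+\lambda u_t^2$ on the left of (2). For $1\le p<\gamma^2$, define

$$\kappa=\frac{\gamma^2}{\gamma^2-p},\qquad K=\kappa^2>1,\qquad c=\kappa p,\qquad k_0=\frac{ac}{\lambda+c},\qquad \rho=\frac{\gamma^2-p}{\lambda+c}.$$

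The state-feedback Riccati equation is $p=R(p)$, where $R(p)=1+\lambda ak_0$. Given a solution $p$ and a constant $b_0$, put

$$S_t=b_0-\sum_{\tau<t}(x_\tau^2+\lambda u_\tau^2-\gamma^2w_\tau^2),\qquad s_t=\frac{S_t-px_t^2}{\lambda+c}.$$

We call $s_t$ the *slack* of the trajectory. Completing squares, as is standard in $\mathcal H_\infty$ control [11], gives

$$s_{t+1}=s_t-(u_t+k_0x_t)^2+\rho\big(x_{t+1}-\kappa(ax_t+u_t)\big)^2. \tag{6}$$

**Lemma 2.** *Suppose that a policy achieves $\gamma$, and let $b_0=\max\{b(1),b(-1)\}$. Then the Riccati equation has a solution $p\in[1,\gamma^2)$ such that $s_t\ge(u_t+k_0x_t)^2$ along every closed-loop trajectory with $|x_0|=1$.*

*Proof.* Call $q\ge1$ valid if $S_t\ge qx_t^2$ at all times on all these trajectories. The gain inequality with $N=t$ and $w_t=0$ shows that $q=1$ is valid. For any valid $q$,

$$S_t\ge x_t^2+\lambda u_t^2+\sup_w\{q(ax_t+u_t+w)^2-\gamma^2w^2\}.$$

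The input $u_0$ is the same for $x_0=\pm1$, so $ax_0+u_0\neq0$ for one of these states. The supremum must be finite, which forces $q<\gamma^2$. Evaluating it and minimizing over $u_t$ shows that $R(q)$ is valid.

The map $R$ is continuous and nondecreasing on $[1,\gamma^2)$, and $R(1)\ge1$. Its iterates from 1 therefore increase to a valid limit $p$. Hence $p<\gamma^2$, $p=R(p)$, and all slacks are nonnegative. Now take $x_{t+1}=\kappa(ax_t+u_t)$ in (6). ∎

### 2.2 A normalized information state

Fix a policy that achieves $\gamma$. A *history* is any finite sequence $y_{0:t}$ of positive numbers with $y_0=1$. For suitable disturbances, both $x_{0:t}=y_{0:t}$ and $x_{0:t}=-y_{0:t}$ are closed-loop trajectories, and they have the same inputs.

Put $k=|u_t|/y_t$. Let $A$ be the value of $s_t/y_t^2$ on the trajectory with $u_tx_t\le0$, and $B$ its value on the other one. If $u_t=0$, either labeling may be used. By Lemma 2,

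$$A=(k-k_0)^2+K\alpha,\qquad B=(k+k_0)^2+K\beta,\qquad \alpha,\beta\ge0. \tag{7}$$

For $v>0$, the *$v$-successor* of the history is its extension by $y_{t+1}=\kappa vy_t$. By (6), the two normalized slacks of the successor are

$$A'(v)=\frac{\alpha+\rho(v-a+k)^2}{v^2},\qquad B'(v)=\frac{\beta+\rho(v-a-k)^2}{v^2}. \tag{8}$$

Which of these plays the role of $A$ at the successor depends on the sign of $u_{t+1}$.

### 2.3 Closed-form bounds

**Theorem 3.** *Consider (5) with $a\ge1$ and $\lambda\ge0$. Let $\varphi=a+\sqrt{1+a^2}$, and let $p_{\rm LQ}$ be the larger root of $(p-1)(p+\lambda)=a^2\lambda p$. Then*

$$\varphi\sqrt{p_{\rm LQ}}\le\gamma_\star\le\varphi\sqrt{1+\lambda a^2}.$$

*The right-hand side is the exact gain of $u_t=(-1)^tay_t$. The bounds coincide for $\lambda=0$, and differ by less than 1 for $\lambda=1$.*

*Proof.* Suppose that a policy achieves $\gamma$, and pass repeatedly to the $(a+k)$-successor. By (7), (8) and $(a+k)^2\ge\max\{1,4ak\}$,

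$$A'+B'=\frac{\alpha+\beta+4\rho k^2}{(a+k)^2}\le A+B-2k^2-2k_0^2+\frac{\rho k}{a}\le A+B-2k_0^2+\frac{\rho^2}{8a^2}.$$

The sum stays nonnegative forever, so $\rho\ge4ak_0$. This says $(\gamma^2-p)^2\ge4a^2\gamma^2p$, which gives $\gamma\ge\varphi\sqrt p$. Since $c\ge p$, the Riccati equation yields $(p-1)(p+\lambda)\ge a^2\lambda p$. Hence $p\ge p_{\rm LQ}$.

For the upper bound, put $h=1+\lambda a^2$ and $\gamma=\varphi\sqrt h$, so that $(\gamma^2-h)^2=4a^2\gamma^2h$. Under the alternating policy, $x_t^2+\lambda u_t^2=hx_t^2$. Let $V_t=hx_t^2$ if $(-1)^tx_t\le0$, and $V_t=\gamma^2x_t^2$ otherwise. We claim that

$$hx_t^2-\gamma^2w_t^2+V_{t+1}\le V_t. \tag{9}$$

This is clear whenever $|x_{t+1}|\le|w_t|$. That covers the case $(-1)^tx_t\le0$, where $x_{t+1}=w_t$. Otherwise $x_{t+1}=2ax_t+w_t$, and it also covers $x_{t+1}x_t<0$. In the remaining case $V_{t+1}=hx_{t+1}^2$, and maximizing over $w_t$ bounds the left side of (9) by

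$$\Big(h+\frac{4a^2\gamma^2h}{\gamma^2-h}\Big)x_t^2=\gamma^2x_t^2=V_t.$$

Summing (9) shows that the policy achieves $\gamma$. If it achieved a smaller value, dividing by $h$ would contradict the lower bound for $\lambda=0$.

Finally, $\lambda=1$ gives $p_{\rm LQ}>a^2$. The gap is then less than $\varphi(\sqrt{1+a^2}-a)=1$. ∎

## 3 Magnitude control of the integrator

From now on $a=\lambda=1$, and Theorem 1(d) is this case of Theorem 3. The Riccati equation has the unique positive solution $p=1+k_0$, where

$$k_0^2+k_0=\frac{\gamma^2}{\gamma^2-1},\qquad \frac1{1+c}=1-k_0,\qquad K=\frac{k_0^2}{(1-k_0^2)^2},\qquad \rho=(\gamma^2-1)(1-k_0^2)^2. \tag{10}$$

### 3.1 Proof of Theorem 1(a)

Suppose that a policy achieves $\gamma=3.225$. By (10),

$$0.66463<k_0<0.66464,\qquad K>1.417,\qquad \rho<2.93.$$

Let $\theta=2/7$, and let $C$ be the infimum of $U+\theta L$ over all histories. We will show that a history close to this infimum cannot exist.

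By (7), $C\ge k_0^2>0$. Letting $v\to\infty$ in (8) gives $C\le9\rho/7<3.77$.

Every history has $U\ge7C/9$. So if $B'(v)<7C/9$, then $B'(v)$ is the smaller slack of the successor, and $A'(v)+\theta B'(v)\ge C$. That is,

$$B'(v)<\tfrac79C\quad\Longrightarrow\quad \alpha+\theta\beta\ge Cv^2-2.93\big[(v-1+k)^2+\theta(v-1-k)^2\big]. \tag{11}$$

The next lemma says that the policy must keep some reserve even in the smaller slack.

**Lemma 4.** *Let $\varepsilon=0.00726$ and $e=0.064C-0.1084$. Every history with $U\le4.25$ satisfies $L+\varepsilon U\ge e$.*

*Proof.* Suppose that $U\le4.25$ and $L+\varepsilon U<e$. Since $e<0.1329$ and $B\ge k_0^2>0.44$, we have $L=A$ and $U=B$. From $(k-k_0)^2<0.1329$ we get $0.3<k<1.03$. From $e>0.44\varepsilon$ we get $C>1.74$.

Take $v=4/3$. Then

$$v^2B'(v)\le\frac{4.25-(k+0.66463)^2}{1.417}+2.93\,(k-\tfrac13)^2.$$

The right side is convex in $k$, and is below 2.4 at $k=0.3$ and at $k=1.03$. Since $2.4<\frac79v^2\cdot1.74$, the premise of (11) holds.

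We also have $K(\alpha+\varepsilon\beta)\ge0.036(\alpha+\theta\beta)$. Hence (7) and (11) give

$$\begin{aligned}
A+\varepsilon B&\ge(k-k_0)^2+\varepsilon(k+k_0)^2+0.064C-0.10548\big(\tfrac97k^2+\tfrac{10}{21}k+\tfrac17\big)\\
&\ge0.064C+0.87164k^2-1.36986k+0.42987\\
&\ge0.064C-0.10835>e,
\end{aligned}$$

a contradiction. ∎

Let $0<\delta<\min\{C/9,\,3.77-C\}$, and choose a history with $U+\theta L<C+\delta$. With $Q=(k+k_0)^2+\theta(k-k_0)^2$, we have

$$Q+K(\beta+\theta\alpha)=B+\theta A\le U+\theta L<C+\delta. \tag{12}$$

Since $A,B<3.77$, (7) gives $k<1.28$ and $\alpha,\beta<2.67$. We test this history against two successors.

*First successor.* Take $v=1+k$. Then $B'<2.67$, and for $0\le k\le1.28$,

$$A'\le\frac{2.67+11.72k^2}{(1+k)^2}<4.25.$$

Lemma 4 applies to the successor and gives $B'+\varepsilon A'\ge L'+\varepsilon U'\ge e$. Thus

$$\beta+\varepsilon\alpha\ge e(1+k)^2-11.72\,\varepsilon k^2. \tag{13}$$

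*Second successor.* Define $v>0$ by

$$0.395v^2+0.0832(1+k)^2=1, \tag{14}$$

so that $1.19<v<1.53$. To verify the premise of (11), we first show that $\rho\,(1-(1+k)/v)^2\le0.7Q$.

- If $1+k\le v$, the left side is at most $2.93(1-1/1.53)^2<0.36$, while $Q\ge\frac97k_0^2>0.56$.
- If $1+k>v$, then $(1+k)/v-1\le(k-0.19)/1.19\le0.48(k+k_0)$ for $k\le1.28$, and $2.93\cdot0.48^2<0.7$.

Since also $v^{-2}\le0.7K$, we get

$$B'(v)\le0.7(K\beta+Q)<0.7(C+\delta)<\tfrac79C.$$

So the conclusion of (11) holds for this $v$.

*Combining the tests.* Comparing the coefficients of $\alpha$ and $\beta$ shows that

$$K(\beta+\theta\alpha)\ge0.395(\alpha+\theta\beta)+1.3(\beta+\varepsilon\alpha).$$

Insert this in (12), and use (11) and (13). By (14), the total coefficient of $C$ is exactly 1, so $C$ cancels. Using (14) again to eliminate $v^2$ leaves

$$\delta>M(k)-P(k), \tag{15}$$

where

$$M(k)=\tfrac27\cdot0.395\cdot2.93\,(9-5k)\,v,\qquad P(k)=4.5148-2.9478k+0.1405k^2.$$

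Here $-P$ is obtained by rounding down the coefficients of the remaining terms, namely

$$Q-\tfrac97\cdot2.93\big(1-0.0832(1+k)^2\big)-1.15735\big(\tfrac97(1+k^2)-\tfrac{10}7k\big)-0.14092(1+k)^2-15.236\,\varepsilon k^2.$$

We have $M>0$ and

$$M^2-P^2\ge0.2768\,(9-5k)^2\big(1-0.0832(1+k)^2\big)-P^2.$$

With $z=k-0.75$, the right side has the following expansion, with coefficients given to six decimals:

$$(0.006755-0.006221z)+z^2\,(0.592684-0.036931z-0.595484z^2).$$

For $|z|\le0.75$, the first bracket exceeds 0.002 and the second exceeds 0.22. Therefore $M-P$ has a positive minimum on $[0,1.28]$. This minimum does not depend on $\delta$, so (15) fails for small $\delta$. ∎

### 3.2 Proof of Theorem 1(b)

For the value of $\gamma$ used in (4), equation (10) gives

$$k_0=0.66448,\qquad \rho=2.9419285\ldots,\qquad K\rho=4.1648748\ldots$$

In this subsection we use the constants

$$\theta=0.278,\qquad C=2.19177,\qquad \varepsilon=0.0036,\qquad E=6.58736648\,\varepsilon=0.0237145\ldots$$

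Let $\mathcal S$ be the set of pairs whose minimum $L$ and maximum $U$ satisfy

$$L\ge0,\qquad U+\theta L\ge C,\qquad L+\varepsilon U\ge E.$$

In the coordinates $(L,U)$, its vertices are

$$Z_0=(1.715,\ 1.715),\qquad Z_1=(0.01584,\ 2.18736648),\qquad Z_2=(0,\ 6.58736648).$$

The segment $Z_0Z_1$ lies on $U+\theta L=C$, and $Z_1Z_2$ lies on $L+\varepsilon U=E$. The values of $U-L$ at the vertices are the knots of the schedule in (4).

**Lemma 5.** *Let $(A,B)\in\mathcal S$ with $A\le B$, and let $k=k(B-A)$. Then the numbers $\alpha,\beta$ defined by the equalities in (7) are nonnegative. Moreover, the pair (8) belongs to $\mathcal S$ for every real $v\neq0$.*

*Proof.* For weights $\omega_1,\omega_2>0$, put $n=\omega_1+\omega_2$ and $m=\omega_1(1-k)+\omega_2(1+k)$. For any level $\ell<\rho n$,

$$\sup_v\big\{\ell v^2-\rho\omega_1(v-1+k)^2-\rho\omega_2(v-1-k)^2\big\}=\frac\rho n\Big(\frac{\ell m^2}{\rho n-\ell}-4\omega_1\omega_2k^2\Big).$$

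So $\omega_1A'(v)+\omega_2B'(v)\ge\ell$ for all $v\ne0$, provided that

$$\omega_1A+\omega_2B\ge\omega_1(k-k_0)^2+\omega_2(k+k_0)^2+\frac{K\rho}n\Big(\frac{\ell m^2}{\rho n-\ell}-4\omega_1\omega_2k^2\Big).$$

For $(\omega_1,\omega_2,\ell)=(1,\theta,C)$ and $(\varepsilon,1,E)$, and $k\ge0$, the right side is at most

$$F_1(k)=0.029k^2-9.366k+8.0046\quad\text{and}\quad F_2(k)=0.9773k^2+1.3914k+0.477,$$

respectively. We now verify that

$$A\ge(k-k_0)^2,\qquad B\ge(k+k_0)^2,\qquad A+\theta B\ge F_1(k),\qquad \varepsilon A+B\ge F_2(k). \tag{16}$$

The table checks the vertices, with left sides rounded down and right sides rounded up.

| $(A,B)$ | $k$ | $(k-k_0)^2$ | $(k+k_0)^2$ | $A+\theta B$ | $F_1$ | $\varepsilon A+B$ | $F_2$ |
|---|---|---|---|---|---|---|---|
| $Z_0$ | 0.622 | 0.001805 | 1.6551 | 2.1917 | 2.1902 | 1.7211 | 1.7206 |
| $Z_1$ | 0.7903 | 0.015831 | 2.1164 | 0.6239 | 0.6208 | 2.1874 | 2.1871 |
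| $Z_2$ | 0.66448 | 0 | 1.7662 | 1.8312 | 1.7939 | 6.5873 | 1.8331 |

Along each of the two segments, $(A,B,k)$ varies affinely. The right sides of (16) are convex in $k$, so (16) holds on both segments. Any other pair in $\mathcal S$ with $A\le B$ is componentwise at least a point of these segments with the same $k$. That point is the one with the same difference $B-A$, or $Z_2$ if the difference exceeds the last knot. This proves (16).

It follows that $\alpha,\beta\ge0$, and hence $L'\ge0$. It also follows that $U'+\theta L'\ge A'+\theta B'\ge C$ and $B'+\varepsilon A'\ge E$. Finally, $0.6\le k\le0.8$, so minimizing over $1/v$ gives

$$A'+\varepsilon B'\ge\frac{4\rho\varepsilon k^2}{(1-k)^2+\varepsilon(1+k)^2}\ge4\rho\varepsilon>E.$$

Thus $L'+\varepsilon U'\ge E$, whichever of $A',B'$ is smaller. ∎

We now account for all trajectories, including those that change sign. Take $b_0=(p+1.715/(1-k_0))x_0^2\le6.8x_0^2$, and put

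$$s_t^\pm=(1-k_0)(b_0-r_t^\pm-py_t^2).$$

This is the least slack among trajectories that are consistent with the data and end at $\pm y_t$. We show by induction that $s_t^\pm\ge0$, and that $(s_t^+,s_t^-)/y_t^2\in\mathcal S$ whenever $y_t>0$. At $t=0$, both slacks equal $1.715y_0^2$.

If $y_t=0$, then (6) gives $s_{t+1}^\pm\ge\rho y_{t+1}^2$. This suffices because $\rho>C>E$.

If $y_t>0$, the policy (4) opposes the state with the smaller slack, and $d_t=U-L$. So Lemma 5 applies with $A=L$ and $B=U$. Since $\alpha,\beta\ge0$, (6) gives $s_{t+1}^\pm\ge0$. Suppose that $y_{t+1}>0$. Each of $s_{t+1}^+$ and $s_{t+1}^-$ is attained in (6) from one of the two predecessor states $\pm y_t$.

- If the predecessors differ, the normalized pair is (8) with $v=y_{t+1}/(\kappa y_t)$ or its negative. It lies in $\mathcal S$ by Lemma 5.
- If they coincide, the normalized slacks are at least $\rho(1-z)^2$ and $\rho(1+z)^2$ for some real $z$. Then $U'\ge\rho>C$ and $L'+\varepsilon U'\ge4\rho\varepsilon/(1+\varepsilon)>E$.

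This completes the induction. Hence $r_t^\pm\le b_0$ for all $t$, which implies (2). ∎

### 3.3 Proof of Theorem 1(c)

Suppose that a policy with constant $k$ achieves $\gamma$. By (7), every history has $L\ge(k-k_0)^2$. Applying this to its $(1+k)$-successor gives $\beta\ge(1+k)^2(k-k_0)^2$. Therefore every history satisfies

$$U\ge H(k):=(k+k_0)^2+K(1+k)^2(k-k_0)^2. \tag{17}$$

Pass repeatedly to the $(1+k)$-successor. The sum $\tau=\alpha+\beta$ obeys

$$K\tau'+2(k^2+k_0^2)=\frac{\tau+4\rho k^2}{(1+k)^2},$$

so it converges to

$$\tau_\infty=\frac{4\rho k^2-2(k^2+k_0^2)(1+k)^2}{K(1+k)^2-1}\ge0.$$

Suppose that $\tau_\infty<\bar\tau\le k_0^2(1+k)^2$. Eventually $B'=\beta/(1+k)^2<k_0^2$, and by (7) this slack must play the role of $A$ at the successor. We thus reach a history with

$$\alpha<\frac{\bar\tau}{K(1+k)^2},\qquad\beta<\bar\tau.$$

Its successor with $1/v=0.96$ has

$$A'=0.9216\,\alpha+\rho(0.96k+0.04)^2,\qquad B'=0.9216\,\beta+\rho(0.96k-0.04)^2.$$

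In both cases below, this successor violates (17).

*The case $\gamma=3.42$ and $k=0.7$.* Here $k_0>0.659$, $K>1.357$ and $\rho<3.422$. We may take $\bar\tau=0.47$, which gives $\alpha<0.12$. Then $A',B'<1.846<(k+k_0)^2$.

*The case $\gamma=3.3$.* Here $k_0=0.6623735\ldots$, $K=1.392758\ldots$ and $\rho<3.116$. Since $\rho/4<2k_0^2$, the condition $\tau_\infty\ge0$ forces $k>1/3$. So $z=k-0.8>-0.47$.

We may take $\bar\tau=0.3$, because

$$\begin{aligned}
&2(k^2+0.438)(1+k)^2+0.3\big(1.39(1+k)^2-1\big)-12.464k^2\\
&\qquad=0.05956-0.3116z+8.109z^2+10.4z^3+2z^4\\
&\qquad\ge0.059-0.32|z|+3.2z^2>0.
\end{aligned}$$

Using $k>1/3$, we then get $A',B'<0.12+3.116(0.96k+0.04)^2$. Subtracting this bound from $H(k)$ gives, with coefficients to four decimals,

$$0.0697-0.5722z+4.0473z^2+5.3973z^3+1.3928z^4.$$

For $z>-0.47$ this is at least $0.069-0.58|z|+1.5z^2$, which is positive. ∎

### 3.4 Unknown input sign

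**Corollary 6.** *Consider $\xi_{t+1}=a\xi_t+\eta u_t+w_t$, where $\xi_t$ is measured and the constant $\eta\in\{-1,1\}$ is unknown. Require the gain inequality, with $\xi$ in place of $x$, for both values of $\eta$. Then Theorem 3 holds for deterministic causal policies, with $y_t=|\xi_t|$. So does Theorem 1 when $a=\lambda=1$.*

*Proof.* The variable $x=\eta\xi$ obeys (5) with disturbance $\eta w$, and $|x|=|\xi|$. This transfers the upper bounds.

For the lower bounds, fix $\xi_0=1$. The proof of Lemma 2 uses only causality and the fact that $u_0$ is the same for $x_0=\pm1$. The later arguments use only the pairs of trajectories $x_{0:t}=\pm y_{0:t}$. Both members of such a pair give the measurements $\xi_{0:t}=y_{0:t}$, so they still share their inputs. ∎

## 4 Conclusion

The gain bound 4 of [1] can be lowered to 3.23, and no deterministic policy achieves 3.225. Learning only the sign cannot reach this range, because the size of the feedback must vary as well. Corollary 6 shows that having to relearn the sign of the integrator's state costs less than 0.2% in gain, compared with learning a sign that never changes.

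We have not determined the exact value of $\gamma_\star$, nor whether the optimal gains of these two problems coincide. Our lower bounds do not cover randomized policies judged by expected cost.
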